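# A One-Stage Proof of Asymptotic Linearity for the Targeted Estimator of the Natural Direct Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and van der Laan (2012) gave an exact expansion for their targeted maximum likelihood estimator of the natural direct effect of a binary treatment. Under empirical process and product-rate conditions, they showed that the estimator is efficient when all nuisance estimators are consistent. Under further first-order conditions, they showed that it remains asymptotically linear in three patterns of misspecification. We give a short proof of the whole theorem, with the same hypotheses and with its implicit positivity and integrability requirements spelled out. Earlier arguments use two nested regressions, each with its own weight. We absorb both regressions into one function that has no treatment–mediator interaction. The efficient score then has one weight and one residual, and its bias is a single product, found by one change of measure. The same identity identifies the canonical gradient, so no previous derivation of the efficient score is needed.

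**KEYWORDS:** natural direct effects, mediation analysis, targeted maximum likelihood, asymptotic linearity, canonical gradient, multiple robustness, mixed bias

## 1 Introduction

The *natural direct effect* of Robins and Greenland (1992) and Pearl (2001) measures how a treatment changes an outcome when a mediator keeps the value it would have taken without treatment. Its identifying formula contains two regressions. The outcome is regressed on covariates, treatment and mediator, and the resulting treatment contrast is regressed on covariates among the controls.

Tchetgen Tchetgen and Shpitser (2012) found the efficient score of this parameter and established its triple robustness. Zheng and van der Laan (2012), henceforth ZL, used the targeted maximum likelihood method of van der Laan and Rubin (2006) to obtain a substitution estimator that solves the score equation. Their main result, Theorem 1, expands the error of this estimator exactly and gives conditions for asymptotic linearity, including cases where some nuisance estimators have incorrect limits.

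Later work has organized such calculations through Riesz representers. For a linear functional of a single regression, the bias of the augmented weighted score is one product of errors (Rotnitzky, Smucler, and Robins (2021), Chernozhukov, Newey, and Singh (2022)). For nested regressions, Chernozhukov, Newey, Singh, and Syrgkanis (2026) introduce one representer per stage and obtain a sum of products. Liu, Williams, Rudolph, and Díaz (2024) take this recursive approach to mediation, and Balkus, Testa, and Hejazi (2026) develop it for targeted estimators. It is the simplest earlier route to the remainder that we know.

Here we show that the natural direct effect needs no recursion. After a substitution, its score has the one-stage form, and the one-stage bias calculation applies. From this we prove every assertion of ZL's theorem under its original hypotheses. The only outside result used is the general characterization of efficient estimators.

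Section 2 introduces the parameter and the substitution. Section 3 recalls the estimator, states the theorem, and matches it to the original clause by clause. Section 4 compares the argument with existing ones, and section 5 concludes. Appendix A contains the proofs. We cite equation (k) of the source as ZL(k).

## 2 Natural Direct Effect of a Binary Treatment

### 2.1 The Statistical Parameter

The data are $n$ independent copies of $O=(W,A,Z,Y)\sim P_0$, consisting of covariates, a binary treatment, a mediator and an outcome. We write $Ph=\int h\,dP$, holding fitted functions fixed, and $P_n$ for the empirical distribution.

Let $g_0(a|W)$ be the treatment mechanism, and let $q_0(z|W,a)$ be the mediator density with respect to a $\sigma$-finite measure $\nu$. Put

$$
r_0(W,Z)=\frac{q_0(Z|W,0)}{q_0(Z|W,1)},\qquad b_0(W,A,Z)=E_0(Y|W,A,Z).
$$

For a function $h(W,A,Z)$, define

$$
\Delta h=h(W,1,Z)-h(W,0,Z),\qquad Th=E_0(\Delta h\mid W,A=0).
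$$

The mediated mean outcome difference is $m_0=Tb_0$, and the parameter is

$$
\psi_0=\Psi(P_0)=P_0Tb_0 .
$$

The causal assumptions under which $\psi_0$ is the natural direct effect play no part below.

### 2.2 The Efficient Score

Let $\eta=(g,r,b,m)$ be any candidate for $\eta_0=(g_0,r_0,b_0,m_0)$. Its components need not come from a common distribution. Define the weights

$$
H=H(g)=\frac{1-A}{g(0|W)},\qquad C=C(g,r)=\frac{A\,r(W,Z)}{g(1|W)}-H(g),
$$

and the uncentered score

$$
D(\eta)=C\,(Y-b)+H\,(\Delta b-m)+m. \tag{1}
$$

We write $C_0,H_0,D_0$ for their values at $\eta_0$. In the notation of ZL, $b=\bar Q_Y$, $q_0=Q_{Z,0}$, $C=C_Y$ and $Tb=\psi_Z(Q_{Z,0},b)$. Their score is $D^*=D-\psi$, and the constant $\psi$ disappears under $P_n-P_0$.

Two conventions, tacit in ZL's calculations, are in force throughout.

* *Positivity.* Every treatment mechanism considered satisfies $0<g(1|W)<1$, and $q_0(z|W,1)>0$ wherever $q_0(z|W,0)>0$, almost surely. No uniform bound is required.
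* *Integrability.* Each weight that occurs has an integrable product with $Y$ and with each regression that occurs, that is, with the functions of the forms $b$, $b(W,1,Z)$, $Tb$ and $m$.

Efficiency refers to the nonparametric model, with the usual tangent set given by the paths $dP_t=(1+ts)\,dP_0$, where $s$ is bounded and $P_0s=0$.

### 2.3 One-Stage Form and Robustness of the Score

Combine the two regressions into the single function

$$
f\;=\;b(W,1,Z)-(1-A)\,m(W)\;=\;b+(1-A)(\Delta b-m). \tag{2}
$$

Thus $f$ agrees with $b$ among the treated, and its treatment contrast is $m(W)$ at every value of the mediator.

**Lemma 1. One-stage form of the score.** *Under the conventions of section 2.2, every candidate $\eta$ satisfies $D(\eta)=C(Y-f)+Tf$, and*

$$
P_0D(\eta)-\psi_0=P_0\,(C-C_0)(b_0-f). \tag{3}
$$

The proof is in App1.

The lemma also explains triple robustness. Let $f_0$ be (2) evaluated at $\eta_0$. The function $(C-C_0)(b_0-f_0)=(H-H_0)(\Delta b_0-m_0)$ has mean zero, so (3) can be written as

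$$
P_0D(\eta)-\psi_0=-P_0\,(C-C_0)(f-f_0).
$$

If $b$ and $m$ are correct, then $f=f_0$. If $g$ and $r$ are correct, then $C=C_0$. If $g$ and $b$ are correct, then $C=C_0$ among the controls and $f=f_0$ among the treated. In each case the product vanishes pointwise.

## 3 Targeted Maximum Likelihood Estimation for the Natural Direct Effect

### 3.1 Construction of the Targeted MLE

Take estimators $\hat g$ and $\hat r$, and put $\hat C=C(\hat g,\hat r)$ and $\hat H=H(\hat g)$. The ratio $\hat r$ may come from a mediator density estimate or, by Bayes' rule, from $\hat g$ and an estimate of $p(A|W,Z)$. ZL perform two updates.

1. An initial outcome regression is updated to $\hat b$ by a one-parameter regression of $Y$ on $\hat C$, with the initial fit as offset.
2. An initial estimate of $T\hat b$ is updated to $\hat m$ in the same way, among the controls, with response $\Delta\hat b$ and covariate $1/\hat g(0|W)$.

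The estimator is $\hat\psi=P_n\hat m$.

Each update is either a least squares regression or a logistic regression after affine rescaling to the unit interval. In both cases, the derivative of the loss in the regression parameter is a nonzero constant times the covariate times the residual. At the minimizers that define the estimator we therefore have

$$
P_n\hat C(Y-\hat b)=0,\qquad P_n\hat H(\Delta\hat b-\hat m)=0.
$$

With $\hat D=D(\hat g,\hat r,\hat b,\hat m)$, this gives

$$
\hat\psi=P_n\hat D. \tag{4}
$$

Nothing else about the construction will be used.

### 3.2 Asymptotic Properties of the Targeted MLE

Let $g_\infty,r_\infty,b_\infty$ be the limits of $\hat g,\hat r,\hat b$. Let $T_\infty$ be the limit of the procedure that produces $\hat m$ from $\hat b$; ZL denote it by $\psi_Z^*(\cdot)$. These limits may be incorrect, $T_\infty$ need not be linear, and no convergence is assumed beyond that displayed in the theorem. Put $D_\infty=D(g_\infty,r_\infty,b_\infty,T_\infty b_\infty)$.

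The hypotheses concern three pairs of errors $(\hat u_j,\hat v_j)$ and their counterparts $(u_j,v_j)$:

| $j$ | $\hat u_j$ | $u_j$ | $\hat v_j$ | $v_j$ |
|---|---|---|---|---|
| 1 | $\hat r-r_0$ | $r_\infty-r_0$ | $b_0-\hat b$ | $b_0-b_\infty$ |
| 2 | $\hat C-C(g_0,\hat r)$ | $C(g_\infty,\hat r)-C(g_0,\hat r)$ | $b_0-\hat b$ | $b_0-b_\infty$ |
| 3 | $\hat H-H_0$ | $H(g_\infty)-H_0$ | $T\hat b-\hat m$ | $T\hat b-T_\infty\hat b$ |

As in ZL, $u_2$ and $v_3$ still depend on the sample. Define

$$
\langle x,y\rangle_1=P_0\frac{A\,xy}{g_0(1|W)},\qquad \langle x,y\rangle_2=\langle x,y\rangle_3=P_0\,xy,
$$

with associated seminorms $\|\cdot\|_j$. The first pairing sets $A=1$ and averages over $q_0(z|W,1)$ and then over $W$. The first-order terms are

$$
L_j=\langle u_j,\hat v_j\rangle_j+\langle\hat u_j,v_j\rangle_j .
$$

**Theorem 1** (Zheng and van der Laan (2012)). *Assume the conventions of section 2.2.*

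*(a) The targeted estimator satisfies*

$$
\hat\psi-\psi_0=(P_n-P_0)\hat D+\sum_{j=1}^3\langle\hat u_j,\hat v_j\rangle_j. \tag{5}
$$

*(b) Suppose that*

$$
(P_n-P_0)(\hat D-D_\infty)=o_P(n^{-1/2}), \tag{6}
$$

$$
\|\hat u_j-u_j\|_j\,\|\hat v_j-v_j\|_j=o_P(n^{-1/2}),\qquad j=1,2,3, \tag{7}
$$

*and that for each $j$, either $u_j=0$ or $v_j=0$. Then*

$$
\hat\psi-\psi_0=(P_n-P_0)D_\infty+L_1+L_2+L_3+o_P(n^{-1/2}). \tag{8}
$$

*In particular, if $L_j=(P_n-P_0)IC_j+o_P(n^{-1/2})$ for mean zero functions $IC_j$, then $\hat\psi$ is asymptotically linear:*

$$
\hat\psi-\psi_0=(P_n-P_0)\{D_\infty+IC_1+IC_2+IC_3\}+o_P(n^{-1/2}). \tag{9}
$$

*(c) Suppose that (6) and (7) hold and that $(g_\infty,r_\infty,b_\infty,T_\infty)=(g_0,r_0,b_0,T)$. Then*

$$
\hat\psi-\psi_0=(P_n-P_0)D_0+o_P(n^{-1/2}).
$$

*If $P_0D_0^2<\infty$, as a finite efficiency bound requires, then $D_0-\psi_0$ is the canonical gradient of $\Psi$ at $P_0$ and $\hat\psi$ is asymptotically efficient.*

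The proof is in App2.

This statement contains all of the original. Identity (5) is ZL(9), with its three terms in the same order. Condition (6) is ZL(10), and (7) for $j=1,2,3$ is ZL(11), ZL(12), ZL(13). Part (c) is ZL's case in which all limits are correct.

Their other three cases are the rows of the next table. An equation number means that $L_j$ is exactly the left side of that hypothesis. It is followed by ZL's name for $IC_j$.

| Correct limits | Factors equal to zero | $L_1$ | $L_2$ | $L_3$ |
|---|---|---|---|---|
| $b_\infty,\ T_\infty$ | $v_1,v_2,v_3$ | ZL(16), $IC_{Q_Z}$ | ZL(14), $IC_g$ | ZL(15), $IC'_g$ |
| $g_\infty,\ b_\infty$ | $v_1,u_2,v_2,u_3$ | ZL(16), $IC_{Q_Z}$ | $0$ | ZL(17), $IC_{\psi_Z}$ |
| $g_\infty,\ r_\infty$ | $u_1,u_2,u_3$ | ZL(18), $IC_Y$ | ZL(19), $IC'_Y$ | ZL(17), $IC_{\psi_Z}$ |

In each row, (9) is the expansion they assert. Their supplementary clauses can also be read off. If $r_\infty=r_0$ in the first two rows, then $u_1=v_1=0$, and we may take $IC_{Q_Z}=0$. If $T_\infty\hat b=T\hat b$ in the last two rows, then $u_3=v_3=0$, and we may take $IC_{\psi_Z}=0$.

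## 4 Some Existing Proofs

### 4.1 Direct Expansion

ZL first evaluate the mean of the score at the true treatment mechanism, and then account separately for replacing $g_0$ by $\hat g$. They expand the resulting remainder into twelve terms. For efficiency, they rely on the canonical gradient derived by Tchetgen Tchetgen and Shpitser.

Here lemma 1 replaces both mean calculations and also yields the canonical gradient. Our step from (5) to (8) is ZL's expansion, condensed into one identity that covers all cases. We claim no new idea for that step. Related analyses of the first-order terms are given by van der Laan (2014) and Benkeser, Carone, van der Laan, and Gilbert (2017).

### 4.2 Recursive Riesz Representers

Applied to this parameter, the recursive method first represents the outer mean by $H_0$. It then represents the $H_0$-weighted contrast by $C_0$ and sums the errors over the two stages. In our notation, Lemma 1 of Chernozhukov et al. (2026) gives the bias as

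$$
P_0(C-C_0)(b_0-b)+P_0(H-H_0)\{\Delta(b-b_0)-(m-m_0)\}.
$$

That method covers many more parameters than ours. Their inference result, however, uses sample splitting and consistent nuisance estimators, so it does not contain the misspecified cases of theorem 1.

A second stage is needed there because $Tb$ involves an unknown conditional expectation. For the function $f$ in (2), $Tf=m$ under *every* distribution, so one representer, used once, suffices.

The efficiency argument shortens as well. Balkus et al. (2026) differentiate the nested regressions stage by stage. Liu et al. (2024) start from a bias identity, an idea we borrow, and argue that its second-order remainder has derivative zero; see also Chen, Kennedy, and Balakrishnan (2026) on the general link between orthogonality and pathwise differentiability. In App2 we take the weight from the perturbed distribution and the regression from the unperturbed one. This gives the difference quotient of $\Psi$ exactly, with no regression or remainder to differentiate.

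Several other ingredients are known. The weight $C_0$ is that of mediator density ratio weighting (Hong (2010), Tchetgen Tchetgen and Shpitser (2012)). The cancellation of $b(W,0,Z)$ from the score is visible in Theorem 1 of the latter paper. Once the score is in one-stage form, the bias calculation is the standard one for augmented inverse weighting (Robins, Rotnitzky, and Zhao (1994), Rotnitzky et al. (2021), Chernozhukov et al. (2022)). Our contribution is the reduction to that form through (2), of which we know no earlier use.

## 5 Summary and Concluding Remarks

The two regressions in the efficient score of the natural direct effect enter only through one function without treatment–mediator interaction. The bias of the score is therefore a single product, and this identity underlies the robustness of the score, ZL's exact expansion, and the form of the canonical gradient. We split the product into three terms only because ZL state their expansion and hypotheses that way.

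The proof uses the estimator only through (4), so it applies equally to the estimating equation estimator. As in the original theorem, the empirical process, rate and first-order conditions are hypotheses, to be checked for the nuisance estimators at hand.

## Appendix A

### App1. Proof of lemma 1

The first expression in (2) gives $\Delta f=m$, hence $Tf=m$. The second, together with $(1-A)C=-H$, gives

$$
C(Y-f)=C(Y-b)+H(\Delta b-m).
$$

Thus $D(\eta)=C(Y-f)+Tf$.

For a function $h(W,A,Z)$, averaging $C_0h$ over $A$ given $W$ cancels the denominators $g_0(a|W)$. Since $r_0(W,z)\,q_0(z|W,1)=q_0(z|W,0)$, this leaves

$$
E_0(C_0h\mid W)=\int\{h(W,1,z)-h(W,0,z)\}\,q_0(z|W,0)\,d\nu(z)=Th .
$$

Take $h=b_0-f$. Since $E_0(Y-f\mid W,A,Z)=h$ and $\psi_0=P_0Tb_0$,

$$
P_0D(\eta)-\psi_0=P_0\,Ch-P_0\,Th=P_0\,(C-C_0)h.\qquad\square
$$

### App2. Proof of theorem 1

**(a)** Apply (3) to the fitted functions. By (4), the second expression in (2), and $(1-A)(\hat C-C_0)=-(\hat H-H_0)$,

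$$
\hat\psi-\psi_0-(P_n-P_0)\hat D
=P_0(\hat C-C_0)(b_0-\hat b)+P_0(\hat H-H_0)(\Delta\hat b-\hat m).
$$

Because $\hat C-C_0=A\hat u_1/g_0(1|W)+\hat u_2$, the first term on the right is $\langle\hat u_1,\hat v_1\rangle_1+\langle\hat u_2,\hat v_2\rangle_2$. In the second, $\hat H-H_0$ is a function of $(W,A)$ that vanishes when $A=1$. Conditioning on $(W,A)$ therefore replaces $\Delta\hat b$ by $T\hat b$ and gives $\langle\hat u_3,\hat v_3\rangle_3$.

**(b)** Since $u_jv_j=0$, bilinearity gives

$$
\langle\hat u_j,\hat v_j\rangle_j-L_j=\langle\hat u_j-u_j,\ \hat v_j-v_j\rangle_j .
$$

The right side is $o_P(n^{-1/2})$ by the Cauchy–Schwarz inequality and (7). Substituting this and (6) into (5) yields (8), and hence (9).

**(c)** Here every $u_j$ and $v_j$ is zero, and $T_\infty b_\infty=m_0$. Thus $L_j=0$ and $D_\infty=D_0$, and (8) is the stated expansion.

To identify the gradient, let $dP_t=(1+ts)\,dP_0$, with $s$ bounded, $P_0s=0$ and $|t|$ small. Let $g_t,r_t,C_t$ be the treatment mechanism, density ratio and weight of $P_t$. By Bayes' rule, each conditional density under $P_t$ is the one under $P_0$ times a ratio of two conditional means of $1+ts$. Hence $C_t=C_0\{1+O(t)\}$ uniformly in the observation, and the conventions of section 2.2 carry over to $P_t$. Put

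$$
D_t=D(g_t,r_t,b_0,m_0)=C_t(Y-f_0)+m_0 .
$$

Under $P_t$ the weight is correct, so lemma 1, applied with $P_t$ as the true distribution, gives $P_tD_t=\Psi(P_t)$. Under $P_0$ the regressions are correct, so the first two terms of (1) have mean zero and $P_0D_t=\psi_0$. Subtracting,

$$
\frac{\Psi(P_t)-\psi_0}{t}=P_0(sD_t)\longrightarrow P_0\{s(D_0-\psi_0)\}\qquad(t\to0),
$$

where the limit holds because $|D_t-D_0|\le O(|t|)\,|D_0-m_0|$.

So $D_0-\psi_0$ is a mean zero, square integrable gradient. The bounded mean zero functions $s$ are dense in the mean zero subspace of $L^2(P_0)$, so it is the canonical gradient.

Finally, for a pathwise differentiable parameter with a linear tangent set, an estimator is regular and attains the efficient normal limit if and only if it is asymptotically linear with the canonical gradient as its influence curve (van der Vaart (1998), Lemma 25.23). Hence $\hat\psi$ is asymptotically efficient. $\square$

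## References

Balkus, S., C. Testa, and N. Hejazi (2026): "A Riesz representer perspective on targeted learning," arXiv:2604.21721.

Benkeser, D., M. Carone, M. van der Laan, and P. Gilbert (2017): "Doubly robust nonparametric inference on the average treatment effect," *Biometrika*, 104, 863–880.

Chen, Y., E. Kennedy, and S. Balakrishnan (2026): "On the equivalence between Neyman orthogonality and pathwise differentiability," arXiv:2603.15817.

Chernozhukov, V., W. Newey, and R. Singh (2022): "Automatic debiased machine learning of causal and structural effects," *Econometrica*, 90, 967–1027.

Chernozhukov, V., W. Newey, R. Singh, and V. Syrgkanis (2026): "Automatic debiased machine learning for dynamic treatment effects and general nested functionals," arXiv:2203.13887, draft of July 2026 (first draft 2022).

Hong, G. (2010): "Ratio of mediator probability weighting for estimating natural direct and indirect effects," *Proceedings of the American Statistical Association, Biometrics Section*; also arXiv:2506.03284.

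Liu, R., N. Williams, K. Rudolph, and I. Díaz (2024): "General targeted machine learning for modern causal mediation analysis," arXiv:2408.14620.

Pearl, J. (2001): "Direct and indirect effects," in *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, 411–420.

Robins, J. and S. Greenland (1992): "Identifiability and exchangeability for direct and indirect effects," *Epidemiology*, 3, 143–155.

Robins, J., A. Rotnitzky, and L. Zhao (1994): "Estimation of regression coefficients when some regressors are not always observed," *Journal of the American Statistical Association*, 89, 846–866.

Rotnitzky, A., E. Smucler, and J. Robins (2021): "Characterization of parameters with a mixed bias property," *Biometrika*, 108, 231–238.

Tchetgen Tchetgen, E. and I. Shpitser (2012): "Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis," *Annals of Statistics*, 40, 1816–1845.

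van der Laan, M. (2014): "Targeted estimation of nuisance parameters to obtain valid statistical inference," *The International Journal of Biostatistics*, 10, 29–57.

van der Laan, M. and D. Rubin (2006): "Targeted maximum likelihood learning," *The International Journal of Biostatistics*, 2.

van der Vaart, A. (1998): *Asymptotic Statistics*, Cambridge University Press.

Zheng, W. and M. van der Laan (2012): "Targeted maximum likelihood estimation of natural direct effects," *The International Journal of Biostatistics*, 8(1), Article 3.
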